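# Nonsmooth Analysis of Submetries: an Extension of the Singular Value Subgradient Formula and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Sendov expressed the subdifferentials of a function of singular values through those of its restriction to the diagonal matrices. We extend their formula to any two submetries from complete, finite-dimensional Riemannian manifolds onto a common metric space. Proximal and regular subgradients need no further assumption. When the fibres are manifolds without boundary, the formula also holds for limiting, horizon and Clarke subgradients of arbitrary functions, and for Michel–Penot subgradients of locally Lipschitz functions. Conversely, if one map is a submetry with manifold fibres and the other is merely continuous, a norm-preserving formula for Clarke subgradients forces the second map to be such a submetry too. Applications include isometric group actions, symplectic eigenvalues, and a Lidskii theorem for orthogonal representations of compact groups with isometric orbit cones.

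**Mathematics Subject Classifications (2020):** Primary 49J52, 15A18; secondary 53C23, 90C31.

**Key words:** nonsmooth analysis, singular values, submetry, proximal subdifferential, Clarke subdifferential, Michel–Penot subdifferential, symplectic eigenvalues, Lidskii.

## 1. Introduction

This paper takes up the work of Lewis and Sendov on functions $f\circ\sigma$, where $\sigma(X)$ lists the singular values of a real matrix and $f$ is invariant under signed permutations. The main result of [12] is the formula

$$\partial^\#(f\circ\sigma)(X)=\{U^T(\operatorname{Diag}w)V : w\in\partial^\# f(\sigma(X)),\ X=U^T(\operatorname{Diag}\sigma(X))V\},\tag{1}$$

with $U,V$ orthogonal. Here $\partial^\#$ is the proximal subdifferential or, for lower semicontinuous $f$, the Clarke subdifferential. The regular, limiting and horizon cases are in [11], and the eigenvalue prototype is in [10].

Tam and Hill [19] gave a Lie-theoretic version, and Drusvyatskiy and Paquette [3] found shorter proofs. Lourenço and Takeda [13] treated Euclidean Jordan algebras. The widest setting we know is that of Bùi, Bùi and Clason [1], who compute regular and limiting subgradients, and Clarke subgradients of locally Lipschitz functions, in spectral decomposition systems. In all these works the spectral map is a *submetry* (it sends balls onto balls of the same radius), its domain is a Euclidean space, and its range has a flat metric.

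We show that linearity, flatness and the spectral decomposition can all be dropped. Let $\sigma:M\to Q$ and $\tau:N\to Q$ be submetries from complete Riemannian manifolds onto a metric space, let $\sigma(x)=\tau(y)$, and let $\varphi$ be a function on $Q$. We prove

$$\partial^\#(\varphi\circ\sigma)(x)=\Lambda_x\,\partial^\#(\varphi\circ\tau)(y),\tag{2}$$

where $\Lambda_x$ pairs normal vectors to the fibres whose geodesics initially have the same image in $Q$. Formula (1) is the case in which $\sigma$ is the singular value map and $\tau$ its restriction to the diagonal matrices.

The paper falls into three parts. Sections 3–6 prove (2), first for proximal and regular subgradients and all submetries. For submetries with manifold fibres we then treat limiting, horizon and Clarke subgradients of arbitrary $\varphi$, and Michel–Penot subgradients of locally Lipschitz $\varphi$. The last case appears to be new even for singular values. Section 7 shows that the hypotheses on $\sigma$ are necessary for a norm-preserving proximal, regular, limiting or Clarke formula, given a submetry $\tau$ with manifold fibres. Sections 8 and 9 contain the applications.

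The geometry behind the proofs is due to Kapovitch and Lytchak [8], Mendes and Radeschi [15], and Mendes [14]. We need it in a form that compares two submetries, so we include direct proofs and indicate the sources as we go.

## 2. Definitions and Preliminary Results

Throughout, $M$ and $N$ are smooth, connected, complete, finite-dimensional Riemannian manifolds without boundary. We use the following notation:

- $\gamma_v(t)=\exp_x(tv)$ for $v\in T_xM$.
- $B(x,r)$ is a closed ball, and $d_C$ is the distance function of a set $C$.
- Limits of tangent vectors are taken in the tangent bundle.

Let $F:M\to[-\infty,+\infty]$ be finite at $x$. A vector $v\in T_xM$ is a *regular subgradient*, $v\in\hat\partial F(x)$, if
$$F(\exp_xh)\ge F(x)+\langle v,h\rangle+o(|h|).$$
It is a *proximal subgradient*, $v\in\partial_pF(x)$, if the error can be taken to be $-\rho|h|^2$ for some $\rho>0$. Consider sequences $v_k\in\hat\partial F(x_k)$ with $x_k\to x$ and $F(x_k)\to F(x)$. The limits of $v_k$ form the *limiting subdifferential* $\partial F(x)$. The limits of $t_kv_k$, with $t_k\downarrow0$, form the *horizon subdifferential* $\partial^\infty F(x)$.

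The normal cones $\hat N_C$ and $N_C$ are the regular and limiting subdifferentials of the indicator function of $C$. As in [12], the *Clarke subdifferential* is
$$\partial^cF(x)=\{v:(v,-1)\in\operatorname{cl\,conv}N_{\operatorname{epi}F}(x,F(x))\}.$$
One has $\partial_pF\subset\hat\partial F\subset\partial F\subset\partial^cF$. For locally Lipschitz $F$, the map $\partial F$ has nonempty values and closed graph, $\partial^cF=\operatorname{conv}\partial F$, and $\partial^c(-F)=-\partial^cF$. For such $F$, the *Michel–Penot subdifferential* $\partial^\diamond F(x)$ is the compact convex set with support function
$$F^\diamond(x;h)=\sup_{z\in T_xM}\ \limsup_{t\downarrow0}\frac{F(\gamma_{z+h}(t))-F(\gamma_z(t))}{t}.$$

Read as sets of covectors, these are the usual subdifferentials in any smooth chart. The next three facts are standard.

**MEAN VALUE INEQUALITY.** *Let $F$ be locally Lipschitz on an open convex subset of a Euclidean space containing $z$ and $z+h$. Then $F(z+h)-F(z)\le\sup\langle v,h\rangle$, where $v$ ranges over the regular subgradients of $F$ at points of that set.*

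(See [2, Theorem 2.3.7].)

**LIPSCHITZ CRITERION.** *A continuous real function on $M$ whose proximal subgradients all have norm at most $1$ is $1$-Lipschitz.*

(Apply [18, Corollary 8.47 and Theorem 9.13] in normal coordinates.)

**PREIMAGE RULE.** *Let $\Phi$ be smooth and $C$ closed. If $\hat N_C(\Phi(u))=N_C(\Phi(u))$, and this cone meets $\ker D\Phi(u)^*$ only at $0$, then $\hat N_{\Phi^{-1}(C)}(u)=D\Phi(u)^*N_C(\Phi(u))$.*

(See [18, Theorem 6.14].)

We also use the estimate

$$\big|\,d(\exp_xa,\exp_xb)^2-|a-b|^2\big|\le c\,|a|^2|b|^2,\tag{3}$$

valid for small $a,b$, locally uniformly in $x$. It holds because the difference is smooth and vanishes, together with its first derivatives, when $a=0$ or $b=0$.

A surjection $\sigma:M\to Q$ onto a metric space is a *submetry* if
$$d_{\sigma^{-1}(p)}(x)=d(\sigma(x),p)\qquad(x\in M,\ p\in Q).$$
Such a map is $1$-Lipschitz, and these distances are attained. Until Section 7, $\sigma:M\to Q$ and $\tau:N\to Q$ are submetries. Their roles are symmetric, and $\sigma=\tau$ is allowed. We ignore the trivial case in which $Q$ is a point.

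- A geodesic segment is *tight* if its length equals the distance between the fibres of its endpoints. Subsegments and limits of tight segments are tight.
- A vector $v\in T_xM$ is *horizontal*, $v\in H_x$, if $\gamma_v$ is tight on some $[0,\varepsilon]$.
- Horizontal vectors $v$ and $w$ *match*, $v\sim w$, if $\sigma\gamma_v(t)=\tau\gamma_w(t)$ for all small $t\ge0$. This equivalence relation preserves norms and is compatible with positive scaling.
- For $\sigma(x)=\tau(y)$ and $D\subset H_y$, we put $\Lambda_xD=\{v\in H_x: v\sim w\text{ for some }w\in D\}$.

**LEMMA 2.1 (Lifting).** *Let $\sigma(x)=\tau(y)$, let $w\in T_yN$, and let $\gamma_w$ be tight on $[0,b]$. Let $0<t<b$.*

(i) *Some tight geodesic starting at $x$, called a lift, has projection $\tau\gamma_w$ on $[0,b]$.*

(ii) *The segment $\gamma_w|_{[0,t]}$ is the only shortest path from the fibre of $y$ to $\gamma_w(t)$. The segment $\gamma_w|_{[t,b]}$ is the only shortest path from $\gamma_w(t)$ to the fibre of $\gamma_w(b)$.*

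(iii) *If $v\in T_xM$, $|v|=|w|$ and $\sigma\gamma_v(t)=\tau\gamma_w(t)$, then $\sigma\gamma_v=\tau\gamma_w$ on $[0,b]$.*

*Proof.* (i) Divide $[0,b]$ into $2^k$ equal parts. Starting at $x$, move by shortest paths to the successive fibres over the division points of $\tau\gamma_w$. The total length is the distance between the first and last fibres, so the path is a single tight geodesic. Take a cluster point of the initial velocities as $k\to\infty$.

(ii) Join any competing path to the remaining part of $\gamma_w$. The result is a shortest path between the end fibres, so it has no corner and equals $\gamma_w$.

(iii) Continue $\gamma_v|_{[0,t]}$ by a lift of $\gamma_w|_{[t,b]}$. This gives a shortest path between the end fibres, which must be $\gamma_v$. Thus $\gamma_v$ is tight on $[0,b]$ and the projections agree on $[t,b]$. By (ii), a lift of the reverse of $\gamma_w|_{[0,t]}$ starting at $\gamma_v(t)$ retraces $\gamma_v$. □

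For $\sigma(x)=\tau(y)$, we say that $C\subset T_xM$ and $D\subset T_yN$ *correspond* if they consist of horizontal vectors and
$$v\in C\iff w\in D\qquad\text{whenever }v\in H_x,\ w\in H_y,\ v\sim w.$$
By (i), this implies $C=\Lambda_xD$ and $D=\Lambda_yC$.

The next lemma says that fibres have positive reach, which is Theorem 1.1 of [8]. As there, we use an auxiliary function made of distances to fibres.

**LEMMA 2.2 (Fibres).** *Let $L$ be the fibre through $x$. There is $r>0$ such that $\gamma_v$ is tight on $[0,r]$ for every unit regular normal $v$ to $L$ at a point near $x$. Consequently $H_x=\hat N_L(x)=N_L(x)$.*

*Proof.* Choose finitely many unit vectors $u_i\in H_x$ so that every unit $u\in H_x$ satisfies $\langle u,u_i\rangle\ge3/4$ for some $i$. Take $s>0$ so small that each $\gamma_{u_i}$ is tight on $[0,s]$ and $d$ is smooth off the diagonal of $B(x,2s)^2$. Let $A$ be the union of the fibres through the points $\gamma_{u_i}(s)$. The function $g=s-d_A$ is constant on fibres and vanishes on $L$.

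Let $z\notin L$ be near $x$, and put $\delta=d_L(z)$. The fibre of $z$ contains $\gamma_u(\delta)$ for some unit $u\in H_x$. Since $d(\cdot,\gamma_{u_i}(s))$ has gradient $-u_i$ at $x$,
$$g(z)\ge\tfrac34\delta-O(\delta^2)\ge\tfrac12d_L(z).$$

On $B(x,s/2)$, the function $g$ is the maximum of the functions $s-d(\cdot,a)$, $a\in A\cap B(x,2s)$. Their Hessians are bounded by a constant $K$. Fix a small $\varepsilon>0$, let $x'\in L$ be near $x$, and suppose $\exp_{x'}h\in L$ with $|h|\le\varepsilon$. Then $g(\gamma_h(t))+K|h|^2t^2/2$ is convex on $[0,1]$, and therefore
$$d_L(\gamma_h(t))\le2g(\gamma_h(t))\le K|h|^2t.$$
Letting $t\downarrow0$ gives $\langle v,h\rangle\le K|h|^2$ for every unit $v\in\hat N_L(x')$. By (3),
$$d(\gamma_v(r),\exp_{x'}h)^2\ge r^2+(1-2Kr-cr^2)|h|^2\ge r^2$$
for a small fixed $r\le\varepsilon/2$. Points of $L$ outside $B(x',\varepsilon)$ are also at distance at least $r$ from $\gamma_v(r)$. Hence $\gamma_v$ is tight on $[0,r]$.

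Taking limits gives $N_L(x)\subset H_x$. Conversely, if $v\in H_x$, then $x$ is a nearest point of $L$ to $\gamma_v(t)$ for small $t>0$, so $v\in\hat N_L(x)$. □

We call $\sigma$ a *manifold submetry* if every cone $H_x$ is a linear subspace. This holds whenever the fibres are $C^1$ submanifolds without boundary. The two conditions are in fact equivalent, by Theorem 4.4 below and [8, Theorem 1.9].

Unless stated otherwise, we fix points with $\sigma(x)=\tau(y)=q$ and an arbitrary function $\varphi:Q\to[-\infty,+\infty]$ finite at $q$. We write
$$F=\varphi\circ\sigma,\qquad f=\varphi\circ\tau,\qquad L=\sigma^{-1}(q).$$

## 3. Proximal and Regular Subgradients

The proof below compares squared distances, in the spirit of the Moreau envelope argument of [3].

**THEOREM 3.1 (Proximal and Regular Subgradients).** *For any submetries $\sigma$ and $\tau$, the sets $\partial_pF(x)$ and $\partial_pf(y)$ correspond, and so do $\hat\partial F(x)$ and $\hat\partial f(y)$. In particular, (2) holds for $\partial_p$ and $\hat\partial$.*

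*Proof.* Since $F$ and $f$ are constant on fibres, their regular subgradients are regular normals to the fibres, hence horizontal. Let $v\in H_x$ match $w\in H_y$. By symmetry, it suffices to pass from $w$ to $v$.

Take $t>0$ and $h\in T_xM$ small, with $ct^2|w|^2\le1/2$. In the $\tau$-fibre over $\sigma(\exp_xh)$, let $\exp_yk$ be a point nearest to $\gamma_w(t)$, with $|k|$ minimal. Then
$$F(\exp_xh)=f(\exp_yk),\qquad d(\exp_yk,\gamma_w(t))\le d(\exp_xh,\gamma_v(t)).$$
In particular $|k|\le2t|w|+|h|$. By (3),
$$|k-tw|^2-\tfrac12|k|^2\le|h-tv|^2+\tfrac12|h|^2.$$
Since $|v|=|w|$, this gives

$$\langle w,k\rangle\ge\langle v,h\rangle+\frac{|k|^2}{4t}-\frac{|h|^2}{t}.\tag{4}$$

Suppose $w\in\partial_pf(y)$, with constant $\rho$. Fix $t\le1/(4\rho)$ so small that the proximal inequality applies to $k$ for all small $h$. Then (4) yields
$$F(\exp_xh)\ge F(x)+\langle v,h\rangle-|h|^2/t.$$

Suppose instead that $w\in\hat\partial f(y)$. Given $\varepsilon>0$, take $t=|h|/\varepsilon$, so that $|k|=O(|h|)$. For all small $h\ne0$,
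$$F(\exp_xh)-F(x)\ge\langle w,k\rangle-\varepsilon|k|\ge\langle v,h\rangle-\varepsilon^2t-\frac{|h|^2}{t}=\langle v,h\rangle-2\varepsilon|h|.$$
Thus $v\in\hat\partial F(x)$. □

## 4. Limiting and Horizon Subgradients

To take limits in Theorem 3.1, we must lift convergent sequences of horizontal vectors. For matrices, a fixed pair of orthogonal matrices does this. Here we use the geodesic flow.

### 4.1. PRELIMINARY RESULTS ON HORIZONTAL VECTORS

For a single manifold submetry, the conclusions of this subsection belong to the theory in [8, Section 12]; see also [15]. The induction over unit spheres in Theorem 4.4 is borrowed from that literature.

**LEMMA 4.1 (Limits of Horizontal Vectors).** *If $v\in T_xM$ is a limit of horizontal vectors, then $v\in\operatorname{span}H_x$. Hence the horizontal vectors of a manifold submetry form a closed set.*

*Proof.* Let $Q_0$ be a countable dense subset of $Q$, and put $e_p=d(\sigma(\cdot),p)$. By Rademacher's theorem, the set $\Omega$ on which all $e_p$, $p\in Q_0$, are differentiable is dense. For $z\in\Omega$, let $V_z$ be the span of their gradients at $z$. If $\gamma_u|_{[0,1]}$ is a shortest path from $z$ to the fibre over $p\in Q_0$, then

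$$u=-e_p(z)\nabla e_p(z)\in V_z.\tag{5}$$

Every horizontal vector $\xi$ lies in the closure of $\bigcup_{z\in\Omega}V_z$. Indeed, let $\gamma_\xi$ be tight on $[0,b]$ and let $0<t<b$. Choose $z_k\to\gamma_\xi(t)$ in $\Omega$ and $p_k\to\sigma\gamma_\xi(b)$ in $Q_0$. By Lemma 2.1(ii), the vectors (5) converge to $(b-t)\gamma_\xi'(t)$. Divide by $b-t$ and let $t\downarrow0$. We may therefore assume that $v=\lim v_k$, where $v_k\in V_{z_k}$ and $z_k\to x$.

Let $m=\max_{z\in\Omega}\dim V_z\ge1$, attained at $z_0$. Some map $(e_{p_1},\dots,e_{p_m})$ has surjective derivative at $z_0$. It is continuous, so by Brouwer's theorem the image of $B(z_0,1)$ has interior points. This map factors through a Lipschitz map on $Q$. Hence $S=\sigma(B(z_0,1))$ has positive $m$-dimensional Hausdorff measure.

Put $R=d(x,z_0)+3$. For $z\in\Omega\cap B(x,1)$ define the compact set
$$K_z=\{u\in V_z:|u|\le R,\ \gamma_u\text{ is tight on }[0,1]\}.$$
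By (5), $\sigma(\exp_zK_z)$ contains $Q_0\cap B(\sigma(z),R)$. Being closed, it contains $S$. The maps $\sigma\circ\exp_z$ are uniformly Lipschitz on the balls of radius $R$, so the $m$-dimensional measures of the sets $K_z$ have a positive lower bound.

It follows that $\dim V_z=m$ and that $K_z$ cannot lie in an arbitrarily thin slab of $V_z$. Precisely, there is $\delta>0$, independent of $z$, with
$$\max_{u\in K_z}|\langle\xi,u\rangle|\ge\delta\quad\text{for all unit }\xi\in V_z.$$
Pass to a subsequence along which $V_{z_k}$ converges to a subspace $V\ni v$. Limits of vectors from $K_{z_k}$ belong to $V\cap H_x$. Thus no unit vector of $V$ is orthogonal to $V\cap H_x$, and so $V\subset\operatorname{span}H_x$. □

*From here to the end of Section 6, $\sigma$ and $\tau$ are manifold submetries.* Let $P$ be the orthogonal projection of $T_xM$ onto $H_x$.

**LEMMA 4.2 (Derivative).** (i) *Suppose $t_j\downarrow0$, $h_j\to h$ in $T_xM$, $w_j\to w$ in $H_y$, and $\sigma\gamma_{h_j}(t_j)=\tau\gamma_{w_j}(t_j)$. Then $Ph\sim w$.*

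(ii) *For $v\in H_x$ and $w\in H_y$, the set $\Lambda_x\{w\}$ is compact and*

$$d_{\Lambda_x\{w\}}(v)=\lim_{t\downarrow0}\frac{d(\sigma\gamma_v(t),\tau\gamma_w(t))}{t}.\tag{6}$$

*Proof.* (i) By Lemma 2.2, all $\gamma_{w_j}$ are tight on a common interval $[0,b]$. For large $j$, lift the reverse of $\gamma_{w_j}|_{[0,t_j]}$ from $\gamma_{h_j}(t_j)$. This gives $x_j\in L$ and $u_j\in H_{x_j}$ with $u_j\sim w_j$ and $\gamma_{u_j}(t_j)=\gamma_{h_j}(t_j)$.

Along a subsequence, $u_j\to u\in T_xM$. By Lemma 2.1(iii), $\sigma\gamma_{u_j}=\tau\gamma_{w_j}$ on $[0,b]$, so $u$ is horizontal and matches $w$. In normal coordinates at $x$ we have $x_j=t_j(h-u)+o(t_j)$. Hence $\langle\xi,h-u\rangle\le0$ for all $\xi$ in the subspace $\hat N_L(x)=H_x$. Therefore $u=Ph$.

(ii) Compactness follows from Lemma 2.1(iii). By (3), the upper limit of the quotient is at most the left-hand side. Let $t_j\downarrow0$ realize the lower limit, and let $\gamma_{h_j}(t_j)$ be nearest to $\gamma_v(t_j)$ in the fibre over $\tau\gamma_w(t_j)$. We can take the $h_j$ bounded and assume $h_j\to h$. The lower limit is then $|v-h|\ge|v-Ph|$, and $Ph\sim w$ by (i). □

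Let $T$ be the set of matching classes of horizontal vectors at points over $q$. The right-hand side of (6) depends only on the classes of $v$ and $w$, and defines a metric on $T$. Equation (6) says that the class maps
$$\sigma_x:H_x\to T,\qquad\tau_y:H_y\to T$$
are submetries. For $a,b\in T$ put $\langle\!\langle a,b\rangle\!\rangle=\frac12(|a|^2+|b|^2-d(a,b)^2)$. Then

$$\max\{\langle v,u\rangle:u\in H_x,\ \sigma_x(u)=b\}=\langle\!\langle\sigma_x(v),b\rangle\!\rangle,\tag{7}$$

and likewise at $y$. This identity replaces von Neumann's trace theorem.

Give the set $\Sigma$ of unit classes the metric $\arccos\langle\!\langle\cdot,\cdot\rangle\!\rangle$. By (7), the unit spheres $S_x\subset H_x$ and $S_y\subset H_y$, with their angular metrics, map onto $\Sigma$ by submetries.

**LEMMA 4.3.** *The map $\sigma_x$ is a manifold submetry. If $\dim H_x\ge2$, so is its restriction $S_x\to\Sigma$.*

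*Proof.* The fibre through $0$ is $\{0\}$. Let $0\ne v\in H_x$, let $t>0$ be small, and let $L_t$ be the fibre through $\gamma_v(t)$. By Lemmas 2.2 and 2.1(iii), a vector $u\in H_x$ with $|u|\le2|v|$ matches $v$ exactly when $\exp_x(tu)\in L_t$.

Let $A_t$ be the restriction to $H_x$ of the derivative of $\exp_x$ at $tv$. For small $t$, no unit vector of $H_{\gamma_v(t)}$ lies in $\ker A_t^*$. Otherwise a limit as $t\downarrow0$ would be a unit vector orthogonal to $H_x$, contrary to Lemma 4.1. By the Preimage Rule, the regular normal cone at $v$ to its class is the subspace $A_t^*H_{\gamma_v(t)}$. For unit $v$, the normal cone within $S_x$ is the intersection of this subspace with $v^\perp$. □

**THEOREM 4.4 (Matching Geodesics).** *If $v\sim w$, then $\gamma_v'(t)$ and $\gamma_w'(t)$ are horizontal and match for every real $t$.*

*Proof.* We use induction on $\dim M+\dim N$. We first show that

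$$v\sim w\implies-v\sim-w.\tag{8}$$

We may assume $v\in S_x$ and $w\in S_y$. There is nothing to prove if $\Sigma$ is a point, so suppose it is not. If $\dim H_x=1$, then $\Sigma$ has exactly two points. Since $S_y$ maps continuously onto $\Sigma$, it is disconnected and equals $\{\pm w\}$, which gives (8). The case $\dim H_y=1$ is symmetric.

Otherwise both spheres are connected, and by Lemma 4.3 the induction hypothesis applies to them. Take a shortest arc in $S_x$ from $v$ to another fibre, and lift it to $S_y$ from $w$. The two great circles have the same projection at all times. Half a turn gives (8).

Let $I$ be the set of times at which the conclusion holds. If $t\in I$, then (8) shows that on short intervals on both sides of $t$ the geodesics are tight and have equal projections. So $I$ is open.

Suppose the component of $I$ containing $0$ has a finite endpoint. The velocities there are horizontal by Lemma 4.1, and so are their negatives. The pair pointing into the component matches. By (8), the endpoint belongs to $I$, a contradiction. □

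By Theorem 4.4 and Lemma 4.1, *limits of matching pairs are matching pairs*.

### 4.2. LIMITING AND HORIZON SUBGRADIENTS

**LEMMA 4.5 (Lifting Sequences).** *If $v\sim w$ and horizontal vectors $w_k$ converge to $w$, then there are vectors $v_k\sim w_k$ converging to $v$.*

*Proof.* Choose $t>0$ with $\gamma_v$ tight on $[0,2t]$. Since $\tau\gamma_{w_k}(t)\to\sigma\gamma_v(t)$, there are points $a_k\to\gamma_v(t)$ with $\sigma(a_k)=\tau\gamma_{w_k}(t)$. Choose a vector at $a_k$ matching the horizontal vector $\gamma_{w_k}'(t)$. Let $\gamma_{v_k}$ be the geodesic with this velocity at time $t$. By Theorem 4.4, $v_k\sim w_k$.

The $v_k$ stay in a compact set. For any cluster point $u$, the segment $\gamma_u|_{[0,t]}$ has length $t|v|$ and joins the fibre of $\gamma_v(0)$ to $\gamma_v(t)$. By Lemma 2.1(ii), $u=v$. □

**THEOREM 4.6 (Limiting and Horizon Subgradients).** *For manifold submetries, $\partial F(x)$ corresponds to $\partial f(y)$, and $\partial^\infty F(x)$ corresponds to $\partial^\infty f(y)$.*

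*Proof.* All four sets consist of horizontal vectors, by Lemma 4.1. Suppose $v\in H_x$ matches $w=\lim t_kw_k$, where $w_k\in\hat\partial f(y_k)$, $f(y_k)\to f(y)$, and either $t_k=1$ or $t_k\downarrow0$. Lemma 4.5 gives $v_k\sim w_k$ with $t_kv_k\to v$. The base points $x_k$ satisfy $F(x_k)=f(y_k)$, and $v_k\in\hat\partial F(x_k)$ by Theorem 3.1. So $v$ is a subgradient of the same type as $w$. The reverse implication is symmetric. □

## 5. Clarke Subgradients

Mendes [14] showed that convexity of closed unions of fibres can be read off the quotient metric. The next lemma is a form of his result. It takes the place of Lemmas 3.4 and 3.6 of [12].

**LEMMA 5.1 (Convex Hulls).** *If $C\subset H_x$ and $D\subset H_y$ correspond, so do their closed convex hulls.*

*Proof.* We have $C=\sigma_x^{-1}(A)$ and $D=\tau_y^{-1}(A)$ for some $A\subset T$, which we may assume nonempty. Put $s(b)=\sup_{a\in A}\langle\!\langle a,b\rangle\!\rangle$. By (7), the support function of $C$ is $s\circ\sigma_x$. Using (7) again, for $v\in H_x$,
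$$v\in\operatorname{cl\,conv}C\iff\langle\!\langle\sigma_x(v),b\rangle\!\rangle\le s(b)\ \text{ for all }b\in T.$$
The same condition on $\tau_y(w)$ describes $\operatorname{cl\,conv}D$. □

**THEOREM 5.2 (Clarke Subgradients).** *Let $\sigma$ and $\tau$ be manifold submetries with $\sigma(x)=\tau(y)=q$. For every $\varphi:Q\to[-\infty,+\infty]$ finite at $q$,*
$$\partial^c(\varphi\circ\sigma)(x)=\Lambda_x\,\partial^c(\varphi\circ\tau)(y),$$
*and the two subdifferentials correspond.*

*Proof.* With the Euclidean product metrics, $\sigma\times\mathrm{id}$ and $\tau\times\mathrm{id}$ are manifold submetries onto $Q\times\mathbb R$. Their horizontal spaces are $H_x\times\mathbb R$ and $H_y\times\mathbb R$. A vector $(v,\alpha)$ matches $(w,\beta)$ exactly when $v\sim w$ and $\alpha=\beta$.

Apply Theorem 4.6 to the indicator function of $\operatorname{epi}\varphi$. It shows that $N_{\operatorname{epi}F}(x,F(x))$ and $N_{\operatorname{epi}f}(y,f(y))$ correspond. By Lemma 5.1, so do their closed convex hulls. Now fix the last coordinate at $-1$. □

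## 6. Michel–Penot Subgradients

These subdifferentials were computed for individual eigenvalues by Hiriart-Urruty and Lewis [6]. For the general formula we need a lemma on Euclidean spaces, in which $(z,v)$ denotes the vector $v$ based at $z$.

**LEMMA 6.1 (The Linear Case).** *Let $\sigma:E\to Q$ and $\tau:E'\to Q$ be manifold submetries of Euclidean spaces, both with fibre $\{0\}$ over a point $o\in Q$.*

(i) *If $\sigma(v)=\tau(w)$, then $|v|=|w|$ and $\sigma(tv)=\tau(tw)$ for all $t>0$.*

(ii) *If $(z,v)\sim(z',w)$, then $\sigma(v)=\tau(w)$.*

(iii) *If $(z,v)$ is horizontal and $\sigma(v)=\tau(w)$, then $(z,v)\sim(z',w)$ for some $z'$.*

*Proof.* (i) Both norms equal $d(\sigma(v),o)$. In particular, rays from the origin are tight, and Lemma 2.1(iii) applies.

(ii) Theorem 4.4 and (i) give $\sigma(z/t+v)=\tau(z'/t+w)$. Let $t\to\infty$.

(iii) For $t>0$ choose $a_t$ with $\tau(a_t)=\sigma(z+tv)$ and
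$$|a_t-tw|=d(\sigma(z+tv),\sigma(tv))\le|z|.$$
Choose $(a_t,w_t)\sim(z+tv,v)$ and put $z_t=a_t-tw_t$. By Theorem 4.4, $(z_t,w_t)\sim(z,v)$. Hence $|z_t|=|z|$ and $|w_t-w|\le2|z|/t$. Take for $z'$ a cluster point of $z_t$ as $t\to\infty$. □

**THEOREM 6.2 (Michel–Penot Subgradients).** *For manifold submetries and $\varphi$ Lipschitz near $q$, the sets $\partial^\diamond F(x)$ and $\partial^\diamond f(y)$ correspond.*

*Proof.* Call $\Psi:T_xM\to\mathbb R$ a *blow-up* of $F$ if, for some $t_j\downarrow0$,
$$\Psi(h)=\lim_j\frac{F(\gamma_h(t_j))-F(x)}{t_j}$$
locally uniformly in $h$. By the Arzelà–Ascoli theorem,
$$F^\diamond(x;h)=\sup_{\Psi,z}\big(\Psi(z+h)-\Psi(z)\big).$$

Let $C$ be the set of regular subgradients of all blow-ups at all points. For $s>0$, the function $\Psi(s\,\cdot)/s$ is again a blow-up, so
$$\frac{\Psi(z+sh)-\Psi(z)}{s}\le F^\diamond(x;h).$$
Thus the support function of $C$ is at most $F^\diamond(x;\cdot)$. The Mean Value Inequality gives the opposite bound. Hence $\partial^\diamond F(x)=\operatorname{cl\,conv}C$. Define $D$ in the same way for $f$. By Lemma 5.1, it suffices to show that $C$ and $D$ correspond.

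Given $\Psi$, pass to a subsequence of $(t_j)$ that also defines a blow-up $\psi$ of $f$. Clearly $\Psi(v)=\psi(w)$ when $v\sim w$. For $h\in T_xM$, shortest paths from $y$ provide bounded vectors $w_j\in H_y$ with $\tau\gamma_{w_j}(t_j)=\sigma\gamma_h(t_j)$. Any cluster point $w$ matches $Ph$ by Lemma 4.2(i), so
$$\Psi(h)=\psi(w)=\Psi(Ph).$$
Thus $\Psi$ has the same regular subgradients as its restriction to $H_x$, and similarly for $\psi$. These restrictions have the form $\theta\circ\sigma_x$ and $\theta\circ\tau_y$ for one function $\theta$ on $T$.

Let $v\in\hat\partial(\theta\circ\sigma_x)(z)$, and let $w\in H_y$ satisfy $\sigma_x(v)=\tau_y(w)$. By Lemma 4.3, Lemma 6.1(iii) applies to $\sigma_x$ and $\tau_y$. It gives $(z,v)\sim(z',w)$ for some $z'$. Theorem 3.1 now shows that $w\in\hat\partial(\theta\circ\tau_y)(z')\subset D$. Symmetry completes the proof. □

## 7. The Converse

In this section $\tau:N\to Q$ is a manifold submetry, while $\sigma:M\to Q$ is only assumed continuous. We say that $\sigma$ *lifts* $\partial^\#$ if, for each $x\in M$, there are $y\in\tau^{-1}(\sigma(x))$ and nonempty sets
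$$R(w)\subset\{v\in T_xM:|v|=|w|\}\qquad(w\in H_y)$$
such that every Lipschitz $\varphi:Q\to\mathbb R$ satisfies

$$\partial^\#(\varphi\circ\sigma)(x)=\bigcup\{R(w):w\in\partial^\#(\varphi\circ\tau)(y)\}.\tag{9}$$

Formulae (1) and (2) have this form. We need one structural result.

**REGULAR POINTS THEOREM.** *The space $Q$ has an open, convex, dense subset $Q_{\mathrm{reg}}$ that is a manifold with a Lipschitz Riemannian metric, and over which $\tau$ is a $C^{1,1}$ Riemannian submersion.*

(See [8, Theorem 1.2].) In particular, matching vectors at the same point over $Q_{\mathrm{reg}}$ are equal.

We also use the following fact about a nonempty closed set $C$.

($*$) *Every limiting subgradient of $d_C$ at $z\notin C$ is $-u$, where $u$ is the initial velocity of a unit speed shortest path from $z$ to $C$.*

Indeed, a regular subgradient $\xi$ satisfies $|\xi|\le1$ and $\langle\xi,u\rangle\le-1$, and the conclusion passes to limits.

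**THEOREM 7.1 (Converse).** *Let $\tau$ be a manifold submetry and let $\sigma$ be continuous.*

(i) *For $\partial^\#=\partial_p$ or $\hat\partial$, the map $\sigma$ lifts $\partial^\#$ if and only if it is a submetry.*

(ii) *For $\partial^\#=\partial$ or $\partial^c$, the map $\sigma$ lifts $\partial^\#$ if and only if it is a manifold submetry.*

*Proof.* Sufficiency has been proved. Assume (9), and put $e_p=d(\sigma(\cdot),p)$. All proximal subgradients of $e_p$ have norm at most $1$. By the Lipschitz Criterion each $e_p$ is $1$-Lipschitz, and hence so is $\sigma$.

*Step 1.* Put $Q'=Q_{\mathrm{reg}}$ in the Clarke case and $Q'=Q$ otherwise. We claim that $\sigma^{-1}(Q')$ is dense, and that

$$|v|=1\quad\text{if }v\in\partial_pe_p(x)\text{ and }\sigma(x)\in Q'\setminus\{p\}.\tag{10}$$

Outside the Clarke case this follows at once from ($*$) and (9).

In the Clarke case, let $y$ be the point associated with $x$. Let $\gamma_u|_{[0,2b]}$ be a unit speed shortest path from $y$ to $\tau^{-1}(p)$, and put $p'=\tau\gamma_u(b)$. By Lemma 2.1(iii), the initial velocity of any unit speed shortest path from $y$ to $\tau^{-1}(p')$ matches $u$, and so equals $u$. For $\varphi=b+d(\cdot,p')$, fact ($*$) therefore gives $\partial^c(\varphi\circ\tau)(y)=\{-u\}$. Since $\varphi\circ\sigma\ge e_p$ with equality at $x$, we have $v\in\partial^c(\varphi\circ\sigma)(x)$. Now (9) gives (10).

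If $Q'\ne Q$, take $\varphi=d_{Q\setminus Q'}$. Then $\varphi\circ\tau$ is the distance to a closed nowhere dense set. By ($*$) and a passage to the limit, it has a unit limiting subgradient at every point. By (9), $\varphi\circ\sigma$ cannot vanish on a nonempty open set. So $\sigma^{-1}(Q')$ is dense.

*Step 2: $\sigma$ is a submetry.* Suppose $e_p(x)<d_{Q\setminus Q'}(\sigma(x))$, the distance to the empty set being infinite. For $0<\theta<1$ and $\eta>0$, let $z$ minimize $e_p+\theta\rho$, where $\rho=(d(x,\cdot)^2+\eta^2)^{1/2}$. Then
$$d(x,z)\le e_p(x)/\theta+\eta,$$
so $\sigma(z)\in Q'$ when $\theta$ is near $1$ and $\eta$ is small.

Near $z$, the function $\rho$ has a smooth majorant that agrees with it at $z$ and has gradient of norm at most $1$. If $z=x$, take $\rho$ itself. Otherwise replace $d(x,\cdot)$ by $d(x,a)+d(a,\cdot)$, with $a\neq z$ close to $z$ on a shortest path from $x$ to $z$. Thus $e_p$ has a proximal subgradient at $z$ of norm at most $\theta$, and (10) forces $\sigma(z)=p$.

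Letting $\theta\uparrow1$ and $\eta\downarrow0$, we find a point over $p$ within distance $e_p(x)$ of $x$. Subdividing a shortest path in $Q'$ extends this conclusion to all $x,p$ with $\sigma(x),p\in Q'$. Density, and compactness of balls in $M$, extend it to all $x$ and $p$. Hence $\sigma$ is a submetry.

*Step 3: in case* (ii), *each $H_x$ is a subspace.* Take $\varphi=d(\cdot,\sigma(x))$, so that $F=d_L$. We claim

$$\partial F(x)=\partial^cF(x)=\{v\in H_x:|v|\le1\}.\tag{11}$$

Regular subgradients of $F$ at points of $L$ are regular normals. Off $L$ they are final velocities of shortest paths from $L$, by ($*$), and the initial velocities of these paths are regular normals. Thus $\partial F(x)\subset N_L(x)=H_x$. Conversely, for unit $v\in H_x$ and small $r>0$, we have $F\ge r-d(\cdot,\gamma_v(r))$ with equality at $x$. So the convex set $\hat\partial F(x)$ contains $v$ as well as $0$. This proves (11).

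The same formula holds for $f$ at $y$. As $H_y$ is a subspace,
$$\partial^\#(-f)(y)\subset-\partial^cf(y)=\partial^\#f(y).$$
By (9) and (11), $\partial^\#(-F)(x)\subset H_x$.

Let $v\in H_x$ be a unit vector. We have $-F\ge-d(x,\cdot)$, with equality at $\gamma_v(t)$ for small $t>0$. Hence $-\gamma_v'(t)\in\hat\partial(-F)(\gamma_v(t))$, and so $-v\in\partial(-F)(x)\subset H_x$. The convex cone $H_x$ is therefore a subspace. □

**EXAMPLE 7.2.** The two classes in Theorem 7.1 differ even when $M$ and $Q$ are flat. Let $Q=\mathbb R^2_+$, let $\tau(s,t)=(|s|,|t|)$, and let
$$\sigma(a,b,c)=\Big(\sqrt{a^2+b_+^2},\ \sqrt{c^2+b_-^2}\Big),\qquad b_\pm=\max\{\pm b,0\}.$$
This is the cone over a well-known submetry of the $2$-sphere. It preserves norms and satisfies $\langle X,Y\rangle\le\langle\sigma(X),\sigma(Y)\rangle$. For each $X$, equality is attained in every fibre. So $\sigma$ is a submetry, and it defines a Fan–Theobald–von Neumann system in the sense of Gowda [5].

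Its fibre over $(0,1)$ is a half-circle. For $\varphi(s,t)=s$, the functions $\pm f$ have the same Clarke subdifferential at $(0,1)$. The Clarke subdifferentials of $\pm F$ at $(0,0,1)$ are opposite half-discs. Thus a trace inequality with attainment does not suffice for the Clarke formula.

## 8. Invariant Functions, Singular Values and Symplectic Eigenvalues

Subgradients of invariant functions are normal to the orbits; see Josz [7] for general statements. The next result determines them from the restriction to a generalized section, a notion going back to [4]. In this section $\partial^\#$ is any of $\partial_p,\hat\partial,\partial,\partial^\infty,\partial^c$ or, for locally Lipschitz functions, $\partial^\diamond$.

**COROLLARY 8.1 (Group Actions).** *Let a Lie group $G$ act smoothly on $M$ by isometries, with closed orbits. Let $N$ be a connected, complete, totally geodesic submanifold. Suppose that, for a dense set of $y\in N$, the normal space to $Gy$ at $y$ lies in $T_yN$.*

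*Then $N$ meets every orbit. If $F$ is invariant and finite at $x$, and $y\in N\cap Gx$, then*
$$\partial^\#F(x)=\{Dg(y)w:\ g\in G,\ gy=x,\ w\in\partial^\#(F|_N)(y)\}.$$

*Proof.* The quotient map $\sigma:M\to M/G$ is a manifold submetry. Put $\tau=\sigma|_N$. For $y$ in the dense set, a shortest path from $y$ to any orbit starts normally to $Gy$, and so stays in $N$. Hence $\tau$ is onto and satisfies the submetry identity on a dense set. By continuity it does so everywhere. Its horizontal cones are the subspaces $H_y\cap T_yN$.

If $gy=x$ and $w$ is horizontal, then $Dg(y)w\sim w$. Conversely, let $v\in H_x$ match $w$. For small $t>0$ we have $\gamma_v(t)=g\gamma_w(t)$ for some $g\in G$. Lemma 2.1(ii) gives $g\gamma_w=\gamma_v$, so $gy=x$ and $Dg(y)w=v$. Now apply (2). □

**Singular values.** Let $O(n)\times O(m)$ act on the $n\times m$ matrices, and let $N$ consist of the diagonal ones. A matrix $Y$ is normal to the orbit at $X$ exactly when $XY^T$ and $X^TY$ are symmetric. If $X$ is diagonal, with nonzero diagonal entries of distinct absolute values, this forces $Y$ to be diagonal. We recover (1), and so Theorems 3.7, 4.2 and 5.5 of [12]. We also obtain (1) for $\partial^\diamond$ when $f$ is locally Lipschitz.

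**Curved quotients.** Let $O(k)$ act on the $k\times n$ matrices by left multiplication, where $k>n\ge2$. Let $N$ consist of the matrices whose last $k-n$ rows vanish. If $X\in N$ has rank $n$ and $XY^T$ is symmetric, then $Y\in N$. So the corollary applies, although the quotient is not flat. Formula (2) also covers fibres that are not the orbits of any isometric action, such as the inhomogeneous Clifford foliations of [17].

**Symplectic eigenvalues.** Put $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$, and call $S$ symplectic if $S^TJS=J$. By Williamson's theorem, each positive definite $2n\times2n$ matrix $A$ satisfies $S^TAS=\operatorname{Diag}(\kappa(A),\kappa(A))$ for some symplectic $S$ and a unique nonincreasing positive vector $\kappa(A)$. Mishra [16] computed the Clarke and Michel–Penot subdifferentials of the individual components of $\kappa$.

**COROLLARY 8.2 (Symplectic Eigenvalues).** *Let $f$ be a permutation invariant function on $(0,\infty)^n$, finite at $\kappa(A)$. With respect to the trace inner product,*
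$$\partial^\#(f\circ\kappa)(A)=\left\{\tfrac12S\operatorname{Diag}(w,w)S^T:\ w\in\partial^\#f(\kappa(A)),\ S^TJS=J,\ S^TAS=\operatorname{Diag}(\kappa(A),\kappa(A))\right\}.$$

*Proof.* Give the positive definite cone the complete metric $\operatorname{tr}(A^{-1}HA^{-1}K)$. Symplectic congruences are isometries, and their orbits are the level sets of the continuous map $\kappa$. The matrices $D=\operatorname{Diag}(k,k)$, $k\in(0,\infty)^n$, form a complete totally geodesic submanifold $N$. Its tangent vectors represent the covectors $\operatorname{Diag}(a,a)$.

A symmetric matrix $Y$ annihilates the tangent space to the orbit at $D$ exactly when $\operatorname{tr}(YDJB)=0$ for all symmetric $B$. This says that $Y$ commutes with $JD$. Then $Y$ commutes with $(JD)^2=-D^2$, hence with $D$ and $J$. If the $k_i$ are distinct, it follows that $Y=\operatorname{Diag}(a,a)$.

So Corollary 8.1 applies. The covector $\frac12\operatorname{Diag}(w,w)$ restricts to $w$ on $N$, and the congruence taking $S^TAS$ to $A$ takes a covector $Y$ to $SYS^T$. □

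## 9. Lidskii's Theorem for Submetries – via Nonsmooth Analysis

The idea of deriving Lidskii's theorem from a subgradient formula and the mean value theorem is due to Lewis [9]. It is used in [12] and [1] for flat quotients. In a curved quotient one cannot subtract two spectra, but the theorem survives in the following form. It applies, for example, to any two orthogonal representations of compact groups whose orbit cones are isometric by a map preserving the vertex.

**THEOREM 9.1 (Lidskii).** *Let $\sigma:E\to Q$ and $\tau:E'\to Q$ be manifold submetries of Euclidean spaces, both with fibre $\{0\}$ over a point of $Q$. Let $X,Y\in E$ and $\tau(x)=\sigma(X)$. Then there is $z\in E'$ with*
$$\tau(z)=\sigma(X+Y),\qquad z-x\in\operatorname{conv}\tau^{-1}(\sigma(Y)).$$

*Proof.* The fibres are compact. Put $K=\operatorname{conv}\tau^{-1}(\sigma(Y))$, and define
$$u(z,t)=d_{x+tK}(z),\qquad\varphi(p,t)=\min\{u(z,t):\tau(z)=p\}.$$
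The function $u$ is Lipschitz, and so is $\varphi$ because $\tau$ is a submetry. Let $F=\varphi\circ(\sigma\times\mathrm{id})$ and $f=\varphi\circ(\tau\times\mathrm{id})$.

Suppose $(v,\alpha)\in\hat\partial F(Z,t)$ with $t>0$. Choose $z$ attaining $\varphi(\sigma(Z),t)$, and choose $(z,w)\sim(Z,v)$. By Theorem 3.1, $(w,\alpha)\in\hat\partial f(z,t)$. Since $f\le u$ with equality at $(z,t)$, we also have $(w,\alpha)\in\hat\partial u(z,t)$.

Convexity of $K$ gives $u(z+sk,t+s)\le u(z,t)$ for $k\in K$ and $s\ge0$. Hence
$$\alpha+\langle w,k\rangle\le0\qquad(k\in K).$$
By Lemma 6.1(ii), $\tau(w)=\sigma(v)$. A point $k\in\tau^{-1}(\sigma(Y))$ nearest to $w$ therefore satisfies $|w-k|\le|v-Y|$. Since $|w|=|v|$ and $|k|=|Y|$, this means $\langle v,Y\rangle\le\langle w,k\rangle$. Thus $\alpha+\langle v,Y\rangle\le0$.

By the Mean Value Inequality, $t\mapsto F(X+tY,t)$ is nonincreasing for $t>0$. It is continuous and nonnegative, and it vanishes at $t=0$. So it vanishes at $t=1$, which is the assertion. □

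For singular values, take $x=\sigma(X)$ and $\tau(z)=\hat z$, the nonincreasing rearrangement of $(|z_1|,\dots,|z_n|)$. Theorem 9.1 and the elementary rearrangement inequality for vectors give
$$|\sigma(X+Y)-\sigma(X)|=|\hat z-\hat x|\prec_w|z-x|\prec_w\sigma(Y),$$
where absolute values are taken entrywise and $\prec_w$ denotes weak majorization. This is the form of Lidskii's theorem obtained in [12].
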